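# Statistical Limits of Lifelong Reinforcement Learning when the Policy Is the Only Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lifelong reinforcement learning (RL) framework of Zhang et al. (2025), an agent stores $N$ tasks, updates its policy and empties its buffer, and the successive policies are assumed to form a Markov chain. We ask how well an agent can do when its current policy is the only thing that survives an update. For a class of $m$ policies, a Gibbs distribution gives long-run regret of order $(\log m)/N$, and no learner that treats the policies symmetrically does better. We propose RING, an algorithm that attains $O((\log\log m)/N)$ with one rollout per task. We prove that this rate is optimal once $N$ exceeds a polynomial in $m$, even among learners that observe the stored tasks completely. The proof rests on a new property of Markov chains: under bounded exponential tilts of the rates, the sensitivity of an $m$-state stationary distribution is bounded independently of $m$ on a subspace of codimension $\varepsilon m$.

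## 1 INTRODUCTION

A lifelong RL agent meets more tasks than it can store. The EPIC framework of Zhang et al. (2025) handles this with a buffer of $N$ tasks that is cleared after each update. Experience accumulates in a distribution over policies, called the *world policy*. Their analysis assumes that each policy is conditionally independent of the earlier ones given its predecessor, and it identifies $N$ as a key parameter of performance.

We treat this Markov assumption as a design constraint. Between updates, the agent keeps one of $m$ policies and nothing else. It has no value estimates, counters or clock. Its world policy is then the long-run distribution of a Markov chain on the policy class. Two questions follow:

1. How close to optimal can this world policy be, as a function of $N$ and $m$?
2. Can an agent do better by analyzing its stored tasks in full than by rolling out policies on them?

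Choosing the best policy on the latest buffer guarantees regret of order $\sqrt{(\log m)/N}$. A Gibbs world policy, the usual choice in PAC-Bayes theory, improves this to $(\log m)/N$. The factor $\log m$ is the KL divergence from a point mass to the uniform prior, so one might expect it to be unavoidable.

It can in fact be replaced by its logarithm. If the policies are placed on a cycle in an arbitrary order, the agent's position can record evidence about the policies near it.

**Our Contributions.**

- We propose RING, which has regret $O((\log\log m)/N)$ for every task distribution and uses no memory beyond its policy (Theorem 1). Symmetric learners cannot improve on $(\log m)/N$ (Proposition 1).
- We prove a sensitivity bound for stationary distributions that is independent of the number of states. It requires no assumption of reversibility or mixing (Theorem 2).
- We show that the minimax regret is $\Theta((\log\log m)/N)$ for $N\ge m^{31}$, with no restriction on how the learner uses its buffer (Theorem 3). With one rollout per task, it is $\Theta(\min\{1,(\log\log m)/N\})$ for every $N$ (Proposition 2).

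## 2 RELATED WORKS

**Lifelong Learning and PAC-Bayes Theory:** Pentina and Lampert (2014), Amit and Meir (2018) and Zhang et al. (2025) bound the generalization gap of a distribution learned across tasks. We take the buffer and the Markov assumption from the last of these, and determine the best performance that they permit.

**Learning with Finite Memory:** The closest earlier results are those of Hellman and Cover (1970) and Cover and Hellman (1970). They find the optimal long-run error of time-invariant automata for two hypotheses and for two arms. Their likelihood-ratio argument gives the order $1/N$ for two policies, but does not determine the dependence on $m$. Leighton and Rivest (1986) analyze such automata with the Markov chain tree theorem, and Berg et al. (2023) survey the area.

Learners that retain only their last guess are classical in inductive inference (Wiehagen, 1976); see also Kleinberg et al. (2026). Huang et al. (2026) and Lyu and Huang (2026) trade memory against the number of batches in finite-horizon bandits.

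Products of noisy utilities are an established way to sample from a power of an expected utility (Müller et al., 2004), and accepting moves with unbiased coins is the basis of Bernoulli factory MCMC (Gonçalves et al., 2017). These ideas give the rate $(\log m)/N$, which is the best we know how to extract from earlier work.

**Sensitivity of Markov Chains:** O'Cinneide (1993) bounds the relative sensitivity of a stationary distribution by a multiple of the number of states. Owen and Horowitz (2021) replace this by the number of states whose rates are perturbed, and Floyd et al. (2024) study related limits on classification by stationary distributions. In our problem every rate is perturbed, so the first two bounds are of order $m$.

Our proof borrows the comparison of an Eulerian Laplacian with its symmetrization (Cohen et al., 2017) and vertex-by-vertex elimination (Kyng and Sachdeva, 2016; Schild et al., 2017).

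## 3 PRELIMINARIES

### 3.1 Lifelong Reinforcement Learning

The policies are indexed by $\theta\in\{1,\dots,m\}$, with $m\ge3$. Tasks $\mathcal M$ are drawn independently from an unknown distribution $\mathcal D$. A rollout of $\theta$ on $\mathcal M$ gives a return in $[0,1]$ with mean $J_{\mathcal M}(\theta)$. Write $J(\theta)=\mathbb E_{\mathcal M\sim\mathcal D}J_{\mathcal M}(\theta)$ and $J^*=\max_\theta J(\theta)$.

Our lower bounds use only one-step tasks with $m$ actions and deterministic rewards in $\{0,1\}$, in which policy $j$ plays action $j$.

### 3.2 Policy-Only Learners

**Assumption 1 (Policy-Only Memory).** The initial policy has a fixed law $P_0$. In round $l$, the learner receives $N$ fresh tasks and draws $\theta_l$ from a kernel that depends only on $\theta_{l-1}$ and these tasks. The kernel is the same in every round.

The kernel may use complete descriptions of the stored tasks. We define the world policy and its regret by
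$$P_\infty=\lim_{T\to\infty}\frac1T\sum_{l=1}^T\operatorname{Law}(\theta_l),\qquad \operatorname{Reg}(\mathcal D)=J^*-\mathbb E_{\theta\sim P_\infty}J(\theta).$$
The minimax regret $\mathfrak R(m,N)$ is the infimum over these learners of $\sup_{\mathcal D}\operatorname{Reg}(\mathcal D)$.

## 4 METHODS

We first analyze the Gibbs baseline and then present RING. The sensitivity theorem of Section 4.3 leads to the matching lower bound in Section 4.4.

### 4.1 The Gibbs World Policy

Call a learner *symmetric* if its kernel commutes with every relabeling of the policies.

**Proposition 1 (Symmetric Learners).** *Some symmetric learner has regret at most $(\log m)/N$ for every $\mathcal D$. Every symmetric learner has regret at least $\frac1{12}\min\{1,\log(m-1)/N\}$ for some $\mathcal D$.*

The proof is in Appendix A.1.

### 4.2 An Algorithm that Uses Its Position as Memory

Identify the policies with $\mathbb Z/m\mathbb Z$ in any order.

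> **Algorithm 1: RING**
>
> **Input:** memory size $N\ge2$. Set $n=\lfloor N/2\rfloor$ and $g=\lceil\log_2m\rceil$.
>
> **for** $l=1,2,\dots$ **do**
> 1. Draw $s\in\{-1,1\}$ and $i\in\{1,\dots,g\}$ uniformly.
> 2. Roll out policy $\theta_{l-1}+si$ on $n$ tasks, and policy $\theta_{l-1}+s$ on $n$ other tasks. Let $G_1,\dots,G_{2n}$ be the returns.
> 3. With probability $\prod_t(1+G_t)/2$, set $\theta_l=\theta_{l-1}+s$. Otherwise set $\theta_l=\theta_{l-1}$.
> 4. Empty the buffer.

A good policy attracts the agent from $g$ positions on either side. Escaping takes $g$ steps against this drift, which amplifies the policy's advantage enough to outweigh $m$ competitors. Each step samples from only $g$ policies per side, so the cost is of order $\log g$.

**Theorem 1 (Regret of RING).** *For every $\mathcal D$ and every initial law,*
$$\mathbb E_{\theta\sim P_\infty}\exp\Big(\frac n2\big(J^*-J(\theta)\big)\Big)\le432g^3 .$$
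*In particular,*
$$\operatorname{Reg}(\mathcal D)\le\frac{6\log\lceil\log_2m\rceil+13}{\lfloor N/2\rfloor}.$$

The proof is in Appendix A.2.

**Remarks.** (1) The regret scores the policy that the agent carries. If rollouts are also charged, the agent can update with probability $\zeta$ and otherwise play its current policy. This preserves $P_\infty$ and costs at most $\zeta$. (2) The guarantee concerns the long run. Moves can be exponentially rare in $N$, and we make no claim of fast convergence.

### 4.3 Sensitivity of Stationary Distributions

Consider a finite, strongly connected directed multigraph on $m$ states. Each edge $e$ has a rate $p_e>0$ and a label $u_e$ in a Euclidean space $H$, with $\|u_e\|\le1$. Let $\pi_h$ be the stationary distribution for the rates $p_e\exp\langle u_e,h\rangle$.

**Theorem 2 (Few Sensitive Directions).** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every such chain, there is a subspace $H'\subseteq H$ of codimension at most $\varepsilon m$ such that*
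$$\max_j\Big|\log\frac{\pi_h(j)}{\pi_0(j)}\Big|\le\exp\big(C_\varepsilon(1+\|h\|)\big)\qquad\text{for all }h\in H'.$$

The proof is in Appendix A.3. Some directions must be excluded, since tilting a walk on a path changes its log-probabilities by order $m$.

### 4.4 A Matching Lower Bound

**Theorem 3 (Minimax Regret).** *There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $N\ge m^{31}$,*
$$c\,\frac{\log\log m}{N}\le\mathfrak R(m,N)\le C\,\frac{\log\log m}{N}.$$
*Moreover, $\mathfrak R(m,N)\ge1/(20N)$ for every $N$.*

The proof is in Appendix A.4. The difficulty is that a single transition may respond strongly to all $m$ policies, for example by waiting for $N$ copies of one task. We therefore fit the task distribution to the learner. We find a distribution under which all policies are nearly tied and the relevant transitions fall into at most $m-1$ classes. Theorem 2 then lets us improve one policy without attracting the learner to it.

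For learners limited to rollouts, one lemma from this proof suffices and covers every $N$.

**Proposition 2 (Rollout Access).** *Suppose that a learner observes each task only through rollouts of at most $M$ adaptively chosen policies. Then*
$$\sup_{\mathcal D}\operatorname{Reg}(\mathcal D)\ge\frac1{10}\min\Big\{1,\ \frac1N\log\Big(1+\frac{\log m}{8M}\Big)\Big\}.$$

The proof is in Appendix A.5.

**Remarks.** (1) The exponent 31 has not been optimized. (2) EPIC as implemented also carries real-valued distribution parameters and a decaying schedule. These are additional memory, so our lower bounds do not apply to that implementation.

## 5 CONCLUSION AND FUTURE WORKS

An agent that remembers only its policy can reach long-run regret of order $(\log\log m)/N$, provided that it treats its policies asymmetrically. For polynomially large buffers, complete knowledge of the stored tasks improves this by at most a constant factor.

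Two questions remain open. For unrestricted learners with $N<m^{31}$, our bounds differ by a factor of up to $\log\log m$. We also do not know the optimal rate when the agent's lifetime is bounded.

---

# Supplementary Material

## A Detailed Proofs

We use the following test distributions several times. Under $\mathcal D_0$, the $m$ rewards of a task are independent fair coins. Under $\mathcal D_k$, reward $k$ instead has mean $(1+\Delta)/2$, where $\Delta\le1/2$. If $\pi^k$ is the world policy under $\mathcal D_k$, then
$$\operatorname{Reg}(\mathcal D_k)=(1-\pi^k(k))\Delta/2.$$

### A.1 Proof of Proposition 1

Propose a uniformly random policy, roll it out on all $N$ tasks, and accept it with probability equal to the product of the returns. Unless $J\equiv0$, this gives $P_\infty\propto J^N$. Hence
$$\operatorname{Reg}\le\mathbb E\log(J^*/J)\le\frac1N\log\mathbb E(J^*/J)^N\le\frac{\log m}N.$$

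For a symmetric learner, all off-diagonal transition probabilities under $\mathcal D_0$ equal some $p$. Under $\mathcal D_k$ they lie in $[pe^{-2N\Delta},pe^{N\Delta}]$. If $p>0$, balancing the flow at $k$ gives
$$\frac{\pi^k(k)}{1-\pi^k(k)}\le\frac{e^{3N\Delta}}{m-1}.$$
Take $\Delta=\min\{1/2,\log(m-1)/(3N)\}$, so that $\pi^k(k)\le1/2$. If $p=0$, the learner never moves, and some $k$ again has $\pi^k(k)\le1/2$. In both cases the regret is at least $\Delta/4$. ∎

### A.2 Proof of Theorem 1

Define $m$-periodic sequences on $\mathbb Z$ by
$$a_j=\Big(\frac{1+J(j)}{1+J^*}\Big)^n,\qquad R_j=\sum_{i=1}^ga_{j+i},\qquad L_j=\sum_{i=1}^ga_{j-i}.$$
Let $\Phi(j)$ be the product of $\sum_{i\in I}a_i$ over the $g$ intervals $I$ of $g$ consecutive integers that contain $j$. Then
$$\Phi(j+1)/\Phi(j)=R_j/L_{j+1}.\tag{1}$$
Up to a common factor, RING moves from $j$ to $j+1$ with probability $a_{j+1}R_j$, and back with probability $a_jL_{j+1}$. Detailed balance gives $P_\infty(j)=a_j\Phi(j)/Z$, where $Z=\sum_ja_j\Phi(j)$. Sums over $j$ run over one period.

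Put $V_j=\max\{a_j,L_j,R_j\}$. We claim that for each $j$ there is $k$ with
$$|k-j|\le g,\qquad a_k\ge V_j/(4g^2),\qquad\Phi(k)\ge\Phi(j)/2.\tag{2}$$
Let $b=V_j/(4g^2)$. If $a_j\ge b$, take $k=j$. Otherwise, by reflection, assume that $V_j=R_j$. Let $k$ be the first index after $j$ with $a_k\ge b$. Since $R_j\ge gb$, we have $k\le j+g$. For $j\le i<k$,
$$R_i\ge V_j-gb,\qquad L_{i+1}\le V_j+gb.$$
Each ratio (1) between $j$ and $k$ is therefore at least $1-1/(2g)$, which proves (2).

Each $k$ serves at most $2g+1$ values of $j$, so $\sum_jV_j\Phi(j)\le24g^3Z$.

On the other hand, $\Phi(j)\le(3V_j)^g$. Indices with $V_j<1/12$ thus contribute at most $m4^{-g}\le1/3$ to $\sum_j\Phi(j)$. This sum is at least 1, because $\Phi\ge1$ at an optimal policy. Hence $\sum_jV_j\Phi(j)\ge\frac1{18}\sum_j\Phi(j)$, and
$$\mathbb E_{P_\infty}[1/a_\theta]=\frac1Z\sum_j\Phi(j)\le432g^3.$$
Finally, $\log(1/a_j)\ge n(J^*-J(j))/2$. Jensen's inequality gives the regret bound. ∎

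### A.3 Proof of Theorem 2

Write $e^-$ and $e^+$ for the tail and head of $e$, and put $d_ea=a(e^-)-a(e^+)$. A *circulation* is a real edge weighting whose inflow equals its outflow at every state. The stationary flow $w_e=\pi_0(e^-)p_e$ is a positive circulation.

Give the underlying undirected graph the conductances $c_e=w_e/2$. Equip functions modulo constants with the inner product
$$U(a,b)=\sum_ec_e\,d_ea\,d_eb .$$
Traces and norms of bilinear forms refer to $U$. The effective resistance $\operatorname{Res}(i,j)$ is the squared norm of the functional $a\mapsto a(i)-a(j)$. Put $\ell_e=c_e\operatorname{Res}(e^-,e^+)$, so that $\sum_e\ell_e=m-1$.

For a circulation $q$, the form $L_q(a,b)=\sum_eq_e\,a(e^-)\,d_eb$ is defined modulo constants, and
$$L_q=\frac12\sum_eq_e\,d_e\otimes d_e-B_q,\qquad B_q(a,b)=\frac12\sum_eq_e\big(a(e^-)b(e^+)-a(e^+)b(e^-)\big).\tag{3}$$
In particular, $L_w$ is the identity plus an antisymmetric form, so $\|L_w^{-1}\|\le1$.

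Let $\tau_j(q)$ be the total weight of the spanning trees directed toward $j$. By Lemma 3, for a circulation this number does not depend on $j$, and $\tau(q)/\tau(w)=\det(L_w^{-1}L_q)$.

**Lemma 1.** *For all states $j,k$, the following hold.*

*(a) A $w$-weighted random tree directed toward $j$ contains $e$ with probability at most $2\ell_e$. For every edge vector $x$,*
$$\log\frac{\tau_k(we^x)}{\tau_j(we^x)}\le4\sum_e\ell_e(e^{|x_e|}-1).$$

*(b) If $wy$ is a circulation and $s=2\sum_e\ell_e(e^{y_e}-1-y_e)$, then*
$$\log\frac{\tau_k(we^y)}{\tau_j(we^y)}\le s+\frac12\big(\|L_{wy}\|_{\rm HS}+s\big)^2.$$

*Proof.* For weights $r\ge0$, let $\bar r$ put the same weights on reversed copies of the edges. Then $r+\bar r$ is a circulation. Its form $S_r=\sum_er_e\,d_e\otimes d_e$ is positive semidefinite, with trace $2\sum_e\ell_er_e/w_e$.

(a) Take $r=w(e^x-1)^+$. Adding weight can only increase $\tau_k$, so
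$$\frac{\tau_k(we^x)}{\tau(w)}\le\det(I+L_w^{-1}S_r)\le\exp(\operatorname{tr}S_r)=\exp\Big(2\sum_e\ell_e(e^{x_e}-1)^+\Big).$$
The right derivative in $x_e$ at zero gives the probability bound. Jensen's inequality then gives $\log(\tau_j(we^x)/\tau(w))\ge-2\sum_e\ell_e|x_e|$. Subtract the two bounds.

(b) Take $r=w(e^y-1-y)\ge0$. Then $we^y+\bar r$ is a circulation with form $L_w+L_{wy}+S_r$. Every real square matrix $A$ satisfies $\log|\det(I+A)|\le\operatorname{tr}A+\frac12\|A\|_{\rm HS}^2$, as one sees by applying $\log\det X\le\operatorname{tr}(X-I)$ to $(I+A)^\top(I+A)$. Therefore
$$\log\frac{\tau_k(we^y)}{\tau(w)}\le\operatorname{tr}(L_w^{-1}L_{wy})+s+\frac12\big(\|L_{wy}\|_{\rm HS}+s\big)^2.$$
The function $t\mapsto\log\tau_j(we^{ty})$ is convex. Its derivative at zero equals that of $\log\tau(w+twy)$, namely $\operatorname{tr}(L_w^{-1}L_{wy})$. This trace is thus a lower bound for $\log(\tau_j(we^y)/\tau(w))$. Subtract again. ∎

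Put $\eta=\varepsilon/4$. Below, $C$ denotes constants that depend only on $\eta$. Lemma 3 gives $|\log(\pi_h(j)/\pi_0(j))|\le2m\|h\|$, so we may assume $m>\eta^{-2}$. We restrict $h$ three times in order to control the terms in Lemma 1(b).

**Step 1: Turning the tilt into a bounded circulation.** Let $x_e=\langle u_e,h\rangle$. Since $L_w$ is invertible, there is a function $v$ with
$$L_w(v,b)=-\sum_ew_ex_e\,d_eb\quad\text{for all }b.\tag{4}$$
It is unique up to constants and linear in $h$. Equation (4) says that $wy$ is a circulation, where $y_e=x_e+v(e^-)$.

Consider the chain with rates $w$ and all edges reversed. For a set $A$ of states, let $\lambda_j(A)$ be the expected number of distinct states that this chain visits, starting from $j$, before it enters $A$.

Include each state in $A$ independently with probability $\eta$. Then $\mathbb E\lambda_j(A)\le\sum_{i\ge1}(1-\eta)^i\le1/\eta$. Now add every $j$ with $\lambda_j(A)>\eta^{-2}$. By Markov's inequality, the expected final size is at most $2\eta m$. Hence there is a set $A$ with
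$$|A|\le2\eta m,\qquad\max_j\lambda_j(A)\le\eta^{-2}.$$
It is nonempty, because $\lambda_j(\emptyset)=m$.

Let $H_1$ be the set of $h$ for which $v$ is constant on $A$, and normalize that constant to zero. Its codimension is at most $2\eta m$.

Let $G$ be the Green function of the continuous-time chain with rates $w$, killed on $A$. For $j\notin A$, put $\phi_j=G(\cdot,j)$. Then $\phi_j$ vanishes on $A$, and $\sum_{e^-=i}w_ed_e\phi_j=\mathbf 1\{i=j\}$ for $i\notin A$. Thus $v(j)=L_w(v,\phi_j)$. By (4) and the identity $\sum_ew_ed_e\phi_j=0$,
$$|v(j)|\le2\|h\|\sum_ew_e(d_e\phi_j)^+ .$$
Edges with tail in $A$ contribute nothing. If $e^-=i\notin A$, the strong Markov property gives $\phi_j(e^+)\ge\phi_j(i)\phi_i(e^+)/\phi_i(i)$. Since $d_e\phi_i\ge0$, it follows that
$$\sum_{e^-=i}w_e(d_e\phi_j)^+\le\frac{G(i,j)}{G(i,i)}\sum_{e^-=i}w_ed_e\phi_i=\frac{G(i,j)}{G(i,i)}.$$
The reversed chain has Green function $G^\top$, because $w$ is a circulation. So the last ratio is the probability that the reversed chain, started at $j$, visits $i$ before $A$. Summing over $i$ gives
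$$\|v\|_\infty\le2\eta^{-2}\|h\|,\qquad\|y\|_\infty\le C\|h\|\qquad(h\in H_1).\tag{5}$$

**Step 2: The symmetric part.** By (5), the quadratic form $\sum_e\ell_ey_e^2$ on $H_1$ has trace at most $Cm$. Removing at most $\eta m$ eigenvectors leaves a subspace $H_2$ on which
$$\sum_e\ell_ey_e^2\le C\|h\|^2.\tag{6}$$
On $H_2$, write $y_e=\langle\xi_e,h\rangle$, where $\xi_e\in H_2$ and $\|\xi_e\|\le C$.

The matrix $\Pi_{ef}=\sqrt{c_ec_f}\langle d_e,d_f\rangle$ is an orthogonal projection with diagonal $\ell$. Hence
$$\Big\|\sum_ec_ey_e\,d_e\otimes d_e\Big\|_{\rm HS}^2=\sum_{e,f}y_ey_f\Pi_{ef}^2\le\sum_e\ell_ey_e^2.\tag{7}$$

**Step 3: The antisymmetric part.** We show that the linear map $h\mapsto B_{wy}$, from $H_2$ to forms with the Hilbert–Schmidt norm, has nuclear norm at most $Cm$.

Order the states uniformly at random as $r_1,\dots,r_m$, and put $R_t=\{r_1,\dots,r_t\}$. For $t\ge2$, let $\chi_t$ equal 1 at $r_t$, vanish on $R_{t-1}$, and be harmonic elsewhere for the conductances $c$. Put $\kappa_t=U(\chi_t,\chi_t)$.

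The functions $\chi_t/\sqrt{\kappa_t}$ form an orthonormal basis. Those with index below $t$ span the functions that are harmonic off $R_{t-1}$. Let $T_th$ be the functional $B_{wy}(\chi_t,\cdot)/\sqrt{\kappa_t}$ on this span. By antisymmetry,
$$\|B_{wy}\|_{\rm HS}^2=2\sum_t\|T_th\|^2 .$$
It therefore suffices to bound the sum of the nuclear norms $\|T_t\|_*$.

Run the undirected random walk from $r_t$ until it hits $R_{t-1}$, at a state $X$. Let $\Xi$ be the sum of $\pm\xi_e$ along the walk, with a plus sign for steps from $e^-$ to $e^+$. If $b$ is harmonic off $R_{t-1}$, Lemma 4(c) and the Markov property give
$$B_{wy}(\chi_t,b)=\kappa_t\,\mathbb E[\langle\Xi,h\rangle\, b(X)].\tag{8}$$
We may replace $b$ by $b-b(r_t)$ on the right, since $B_{wy}(\cdot,1)=0$.

Let $\mathcal E$ be the tree of edges by which the stopped walk first enters new states. Let $\gamma$ be the path from $r_t$ to $X$ in $\mathcal E$. Given $\gamma$, the walk consists of its edges together with one closed walk at each nonfinal vertex. Each closed walk is constrained only to avoid $R_{t-1}$ and the later vertices of $\gamma$.

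Reversing these closed walks preserves probabilities and negates their contribution to $\Xi$. So in (8) we may replace $\Xi$ by the signed sum $\Xi_\gamma$ along $\gamma$. This expresses $T_t$ as an average of rank-one maps. Averaging also over the ordering and applying Cauchy–Schwarz,
$$\mathbb E\|T_t\|_*\le\big(\mathbb E\|\Xi_\gamma\|^2\big)^{1/2}\big(\mathbb E[\kappa_t\operatorname{Res}(r_t,X)]\big)^{1/2}.\tag{9}$$

Given $R_t$, the state $r_t$ is uniform in it. By Lemma 4(c), and Lemma 4(a) for the network reduced to $R_t$,
$$\mathbb E[\kappa_t\operatorname{Res}(r_t,X)]=2(t-1)/t\le2.$$

Put $\beta=(m-1)/(t-1)$. Given $r_t$ and the unstopped walk, $R_{t-1}$ is a uniform subset of size $t-1$ of the other states. So $|\mathcal E|$ is dominated by a geometric variable of mean $\beta$, and $\mathbb E|\mathcal E|^2\le2\beta^2$. By Cauchy–Schwarz,
$$\|\Xi_\gamma\|^2\le|\mathcal E|\,Q^{1/2},\qquad Q=\sum_{e,f\in\mathcal E}\langle\xi_e,\xi_f\rangle^2.$$

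Condition on the walk up to the moment when it adds an edge $e$ to $\mathcal E$. Any edge $f$ added later is also a first-entrance edge of the walk restarted at that moment. By Lemma 4(b), this has probability at most $\ell_f$. The expected contribution of the later edges is therefore at most $\sum_f\ell_f\langle\xi_e,\xi_f\rangle^2\le C$, by (6) with $h=\xi_e$.

It follows that $\mathbb EQ\le C\beta$ and $\mathbb E\|\Xi_\gamma\|^2\le C\beta^{3/2}$. Now (9) yields
$$\mathbb E\sum_{t=2}^m\|T_t\|_*\le C\sum_{t=2}^m\Big(\frac{m-1}{t-1}\Big)^{3/4}\le Cm,$$
as claimed. Removing at most $\eta m$ singular vectors leaves $H'\subseteq H_2$ on which $\|B_{wy}\|_{\rm HS}\le C\|h\|$.

**Step 4: Conclusion.** The codimension of $H'$ is at most $4\eta m=\varepsilon m$. On $H'$, Step 3 and equations (3), (6) and (7) give $\|L_{wy}\|_{\rm HS}\le C\|h\|$. Equations (5) and (6) give $s\le C\|h\|^2e^{C\|h\|}$. By Lemma 3,
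$$\pi_h(j)\ \propto\ \pi_0(j)\,e^{v(j)}\,\tau_j(we^y).$$
Lemma 1(b) and (5) complete the proof. ∎

### A.4 Proof of Theorem 3

The upper bound follows from Theorem 1.

**Reduction to positive transitions.** With probability $\zeta$, replace the learner's update by a draw from $(1-\zeta)P_0+\zeta\,\mathrm{Unif}$. The resulting stationary distribution tends to $P_\infty$ as $\zeta\to0$, because the Abel and Cesàro limits of a finite chain agree.

By Lemma 3, these distributions are equicontinuous on any compact set of task laws with a common finite support. The convergence is therefore uniform on such a set. All our hard instances lie in such sets, so we may assume that every transition has positive probability.

**The bound $1/(20N)$.** Let $k$ have the largest exit probability under $\mathcal D_0$, and take $\Delta=1/(2N)$. Batch likelihood ratios then lie in $[1/2,2]$. Flow balance at $k$ gives $\pi^k(k)/2\le2(1-\pi^k(k))$. So $\pi^k(k)\le4/5$, and the regret is at least $1/(20N)$.

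This settles bounded $m$. From now on, $m$ is sufficiently large and $\varepsilon=10^{-3}$.

**Lemma 2 (Task Set).** *There is an absolute constant $\delta>0$ such that, for large $m$, some multiset $\mathcal Z\subset\{-1,1\}^m$ of size $2m^3$, closed under negation, has the following properties. Norms refer to the uniform probability on $\mathcal Z$, and $\mathcal L$ is the span of the coordinate functions $z_1,\dots,z_m$.*

*(a) The Gram matrix of $z_1,\dots,z_m$ is within $1/10$ of the identity in operator norm.*

*(b) Every $f\in\mathcal L$ satisfies $\|f\|_2\le3\|f\|_1$.*

*(c) If $\mathcal F$ is spanned by $m$ functions, each supported on at most a $\delta$ fraction of $\mathcal Z$, then $\sum_k\|P_{\mathcal F}z_k\|_2^2\le\varepsilon m$. Here $P_{\mathcal F}$ denotes orthogonal projection.*

*Proof.* Let $Z$ be an $m^3\times m$ matrix of independent fair signs. Take its rows and their negatives. We show that each property holds with probability tending to one.

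For (a), the expected squared Hilbert–Schmidt error is at most $1/m$.

For (b), Khintchine's inequality gives $\mathbb E|\langle a,z\rangle|\ge\|a\|/\sqrt3$ on the full cube. By symmetrization and contraction, the largest shortfall of the sample mean over $\|a\|\le1$ has expectation at most $2/m$. Together with (a), this gives (b).

For (c), let $\mathcal Y$ consist of the products $Y=SC$, where $C$ is $m\times m$ and $S$ is $m^3\times m$ with at most $2\delta m^4$ nonzero entries. There are $\exp(O(\delta\log\frac1\delta)m^4)$ possible supports for $S$. For each support, the entries of $Y$ are quadratic polynomials in at most $3\delta m^4$ variables. By Lemma 5, the total number of sets $\{(t,k):Y_{tk}>1\}$ is $\exp(O(\delta\log\frac1\delta)m^4)$.

For small $\delta$, Hoeffding's inequality and a union bound show that the sum of $Z$ over each such set has absolute value at most $\varepsilon m^4/8$. Since $\mathcal Y$ is closed under real scaling, the same holds for all sets $\{\pm Y>t\}$ with $t>0$. If the entries of $Y$ have mean square 1, integration over level sets gives
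$$\frac1{m^4}\sum_{t,k}Y_{tk}Z_{tk}\le\int_0^\infty\min\{\varepsilon/4,\,t^{-2}\}\,dt=\sqrt\varepsilon .$$
Apply this on both halves of $\mathcal Z$. For any $y_1,\dots,y_m\in\mathcal F$, we obtain $\sum_k\langle y_k,z_k\rangle\le(\varepsilon m\sum_k\|y_k\|_2^2)^{1/2}$. Now take $y_k=P_{\mathcal F}z_k$. ∎

Put
$$\rho=14+\delta^{-1/2},\qquad\Lambda=\frac{\log\log m}{2C_\varepsilon\rho},\qquad\mathcal N=\mathcal L^\perp .$$

**Step 1: An exponential family of chains.** Task $z\in\mathcal Z$ pays $(1+z_j)/2$ to policy $j$. For a function $\sigma$ on $\mathcal Z$, let $\mathcal D_\sigma(z)\propto e^{\sigma(z)/N}$, and let $\pi_\sigma$ be the world policy. Call $\sigma$ *admissible* if $\|\sigma\|_\infty\le3m^{15}$. Since $N\ge m^{31}$, every admissible $\sigma$ satisfies
$$J(j)=\frac12+\frac{\langle\sigma,z_j\rangle+O(1/m)}{2N}.$$
Suppose, for a contradiction, that the regret is at most $\Lambda/(10N)$ for all admissible $\sigma$. For such $\sigma$ we then have
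$$\langle\sigma,z_k\rangle\ge\max_{j\ne k}\langle\sigma,z_j\rangle+\Lambda/2\quad\Longrightarrow\quad\pi_\sigma(k)\ge1/2.\tag{10}$$

Represent a batch by its empirical density $u$, so that $u\ge0$ and $\|u\|_1=1$. Up to a common factor, each transition $\alpha=(i,j)$ with $i\ne j$ has probability
$$e^{F_\alpha(\sigma)}=\sum_ua_\alpha(u)e^{\langle u,\sigma\rangle},\qquad a_\alpha(u)\ge0.$$
Regard each nonzero term as a separate edge with label $u$. Each $F_\alpha$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$. By Lemma 3, $\log\pi_\sigma(k)$ is $2m$-Lipschitz in the same norm.

Let $\sigma\in\mathcal N$ satisfy $\|\sigma\|_\infty\le2m^{15}$. By Lemma 2(a), implication (10) applies to $\sigma+\Lambda z_k$. Consequently,
$$\pi_\sigma(k)\ge\tfrac12e^{-2m\Lambda}\ge e^{-m^2}\quad\text{for every }k.\tag{11}$$

**Step 2: Choosing a baseline.** Summing over all ordered pairs of transitions, including equal ones, define
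$$\Psi=\sum_{\alpha,\beta}\Psi_{\alpha\beta},\qquad\Psi_{\alpha\beta}=\log\big(e^{F_\alpha/m^4}+e^{F_\beta/m^4}\big).$$
Each term is convex, and $\Psi$ is 1-Lipschitz in $\|\cdot\|_\infty$. Fix a maximizer $\sigma$ of $\Psi(\sigma)-m^{-12}\|\sigma\|_2^2$ over $\mathcal N$. Comparing with zero and using $\|\sigma\|_\infty^2\le2m^3\|\sigma\|_2^2$ gives $\|\sigma\|_\infty\le2m^{15}$.

For $f\in\mathcal N$, maximality bounds the first-order Taylor remainder of $\Psi$ by $m^{-12}\|f\|_2^2$. The remainder of each term is nonnegative, so
$$\Psi_{\alpha\beta}(\sigma+f)-\Psi_{\alpha\beta}(\sigma)-\langle\nabla\Psi_{\alpha\beta}(\sigma),f\rangle\le m^{-12}\|f\|_2^2.\tag{12}$$

Let $\mu_\alpha(u)\propto a_\alpha(u)e^{\langle u,\sigma\rangle}$, with mean $\bar u_\alpha$. Taking $\alpha=\beta$ in (12) gives
$$\log\mathbb E_{\mu_\alpha}e^{\langle u-\bar u_\alpha,f\rangle}\le m^{-8}\|f\|_2^2 .$$
Chernoff bounds in an orthonormal basis of $\mathcal N$ yield
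$$\mu_\alpha\big(\|P_{\mathcal N}(u-\bar u_\alpha)\|_2>1\big)\le4m^3e^{-m^5/8}.\tag{13}$$

From now on, each $F_\alpha$ is evaluated at $\sigma$. If $|F_\alpha-F_\beta|\le m^4$, the second derivative of $\Psi_{\alpha\beta}$ in direction $f$ is at least $\langle\bar u_\alpha-\bar u_\beta,f\rangle^2/(6m^8)$. For these pairs, (12) implies
$$\|P_{\mathcal N}(\bar u_\alpha-\bar u_\beta)\|_2^2\le12m^{-4}\le1.\tag{14}$$

**Step 3: Reducing to $m-1$ classes.** Give each unordered pair $\{i,j\}$ the weight $\max\{F_{ij},F_{ji}\}$, and take a maximum spanning tree. Represent each tree edge by a transition that attains its weight. For $\alpha=(i,j)$, let $\beta(\alpha)$ be the lightest tree transition on the path between $i$ and $j$. Then $F_\alpha\le F_{\beta(\alpha)}$.

Call an edge $(\alpha,u)$ *regular* if
$$F_\alpha\ge F_{\beta(\alpha)}-m^4\quad\text{and}\quad\|P_{\mathcal N}(u-\bar u_\alpha)\|_2\le1.$$
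For a regular edge, put $d=u-\bar u_{\beta(\alpha)}$. Then $\|d\|_1\le2$, and $\|P_{\mathcal N}d\|_2\le2$ by (14). Thus $\|P_{\mathcal L}d\|_1\le4$, and Lemma 2(b) gives $\|d\|_2\le14$.

For each of the $m-1$ tree transitions $\beta$, put $s_\beta=\bar u_\beta\mathbf 1\{\bar u_\beta>1/\delta\}$. Its support has measure at most $\delta$, and $\|\bar u_\beta-s_\beta\|_2\le\delta^{-1/2}$. Let $\mathcal F$ be the span of the $s_\beta$, and let $H=\mathcal F^\perp$. Every regular edge then satisfies
$$\|P_Hu\|_2\le\rho.\tag{15}$$

**Step 4: Irregular edges are negligible.** Use the notation of Appendix A.3 for the chain at $\sigma$, summing $w$ and $\ell$ over the edges of each transition. Suppose that $F_\alpha<F_{\beta(\alpha)}-m^4$. Bounding resistance along the tree path and using (11),
$$\ell_\alpha\le\sum_{\beta\text{ on the path}}\frac{w_\alpha}{w_\beta}\le me^{m^2-m^4}.$$

Consider a random tree directed toward any state $j$. Given its transitions, its labels are independent with laws $\mu_\alpha$. By Lemma 1(a) and (13), it contains an irregular edge with probability at most $e^{-m^4/2}$.

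Let $f\in H$ with $\|f\|_2\le\Lambda$. Then $\|f\|_\infty\le m^2$, so $\sigma+f$ is admissible. Passing from $\sigma$ to $\sigma+f$ multiplies $\tau_j$ by the expectation of $\exp\sum_e\langle u_e,f\rangle$, where the sum runs over the random tree. The exponent always lies in $[-m^3,m^3]$.

Replacing all irregular labels by zero therefore changes this expectation by a factor $1\pm e^{2m^3-m^4/2}$. Let $\tilde\pi_f$ be the stationary distribution of the modified chain. Then $\tilde\pi_0=\pi_\sigma$ and
$$\pi_{\sigma+f}\le2\tilde\pi_f.\tag{16}$$

**Step 5: Improving one policy.** By (15), Theorem 2 applies to the modified chain, with labels $P_Hu/\rho$ and $h=\rho f$. Let $H'\subseteq H$ be the resulting subspace. Lemma 2(a) and (c) give
$$\sum_k\|z_k-P_{H'}z_k\|_2^2\le\varepsilon m+1.1\,\varepsilon m.$$
At least half of the indices thus satisfy $\|z_k-P_{H'}z_k\|_2\le1/10$. One of them has $\pi_\sigma(k)\le2/m$.

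Take $f=\Lambda P_{H'}z_k$. Then $\langle f,z_k\rangle\ge0.9\Lambda$, while $\langle f,z_j\rangle\le0.2\Lambda$ for $j\ne k$. Combining (10), (16) and Theorem 2,
$$\frac12\le\pi_{\sigma+f}(k)\le\frac4m\exp\big(e^{C_\varepsilon(1+\rho\Lambda)}\big)=\frac4m\exp\big(e^{C_\varepsilon}\sqrt{\log m}\big).$$
This is false for large $m$. Hence some admissible instance has regret above $\Lambda/(10N)$. ∎

### A.5 Proof of Proposition 2

Assume positive transitions, as in Appendix A.4. Under $\mathcal D_0$, create one edge for each transition and each record of rollouts that can produce it. Let $n_{e,k}$ be the number of tasks on which record $e$ tests policy $k$. Then $n_{e,k}\le N$ and $\sum_kn_{e,k}\le MN$.

Under $\mathcal D_k$, the rate of $e$ is multiplied by $e^{x_{e,k}}$, where $|x_{e,k}|\le2\Delta n_{e,k}$. By convexity, $\sum_k(e^{|x_{e,k}|}-1)\le M(e^{2\Delta N}-1)$. Lemma 1(a) and Jensen's inequality now give
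$$\frac1m\sum_k\log\pi^k(k)\le-\log m+4M(e^{2\Delta N}-1).$$
Choose
$$\Delta=\frac12\min\Big\{1,\frac1N\log\Big(1+\frac{\log m}{8M}\Big)\Big\}.$$
Then some $k$ has $\pi^k(k)\le m^{-1/2}$, and its regret is at least $\Delta/5$. ∎

## B Auxiliary Theorems and Lemmas

**Lemma 3 (Tree Theorems; see Leighton and Rivest, 1986, and Lyons and Peres, 2016).** *For real edge weights $q$, let $\tau_j(q)$ be the sum of $\prod_{e\in T}q_e$ over the spanning trees $T$ directed toward $j$. Then $\tau_j(q)=\det[L_q(\mathbf 1_i,\mathbf 1_{i'})]_{i,i'\ne j}$. If $q$ is positive and the graph is strongly connected, the chain with rates $q$ has stationary distribution proportional to $\tau_j(q)$.*

**Lemma 4 (Electrical Networks; Lyons and Peres, 2016, Chapters 2 and 4).** *The following hold in a connected network on $m$ states with conductances $c$.*

*(a) (Foster) $\sum_ec_e\operatorname{Res}(e^-,e^+)=m-1$.*

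*(b) (Aldous–Broder, Kirchhoff) The first-entrance edges of a random walk from any state form a spanning tree. This tree contains $e$ with probability $c_e\operatorname{Res}(e^-,e^+)$.*

*(c) Let $R$ be a nonempty set of states and let $r\notin R$. Let $\chi$ equal 1 at $r$, vanish on $R$, and be harmonic elsewhere, and put $\kappa=U(\chi,\chi)$. The walk from $r$, stopped on $R$, crosses $e$ from its endpoint $i$ an expected $c_e\chi(i)/\kappa$ times. It stops at $r'$ with probability $\hat c_{rr'}/\kappa$, where $\hat c$ are the conductances of the network reduced to $R\cup\{r\}$. This reduction preserves effective resistances.*

**Lemma 5 (Sign Patterns; Warren, 1968).** *A family of $s$ real polynomials of degree at most $d$ in $p\le s$ variables realizes at most $(8eds/p)^p$ sign vectors in $\{-1,0,1\}^s$.*
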